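\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\impl}{\ {:\!-}\ }
\newcommand{\weak}{{:\!\sim}\ }
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\tie}{\mathit{tie}}
\newcommand{\bits}{\mathit{bits}}
\newcommand{\key}{\mathit{key}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PPNP}{\mathsf{PP}^{\mathsf{NP}}}
\newcommand{\stp}{\mathsf{\Sigma_2^P}}
\newcommand{\dtp}{\mathsf{\Delta_2^P}}

\title{Optimal Probabilistic Answer Set Programming:\\
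A Short Proof of the Complexity Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Probabilistic Answer Set Programming combines probabilistic facts with
weak constraints under the credal semantics. Azzolini, Mazzotta, Ricca, and
Riguzzi showed that, for coherent propositional head-cycle-free programs with
stratified aggregates, the brave and cautious most probable explanation (MPE)
problems are $\stp$-complete and inference is $\PPNP$-complete. We give a short,
elementary proof of these results for the same class of programs. All four lower
bounds come from one program, made of two rule schemata and one weak constraint.
All four upper bounds come from one ordering of the answer sets, under which the
least answer set of a world decides the query. The proof uses no Answer Set
Programming with Quantifiers, no abduction, and no earlier complexity result on
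probabilistic programs or weak constraints. Probabilities are compared exactly,
so an assumption on the rounding of logarithms made in the original proof is not
needed.
\end{abstract}

\noindent\textbf{Keywords:} Probabilistic Answer Set Programming, Weak
Constraints, Most Probable Explanation, Computational Complexity

\section{Introduction}
\label{sec:intro}

Answer Set Programming (ASP) describes the solutions of a problem as the answer
sets of a logic program, and it ranks them with weak constraints
\citep{BLR00}. Probabilistic ASP (PASP) adds facts that hold at random. Each
outcome of these facts determines an ordinary program, called a world, which may
have several answer sets. Under the credal semantics \citep{CM17}, one therefore
asks whether a literal holds in some of them (bravely) or in all of them
(cautiously). \emph{Inference} concerns the total probability of the worlds that
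pass such a test. \emph{Most probable explanation} (MPE) concerns the largest
probability of a single such world.

\citet{AMRR25,AMRR26} introduced \emph{optimal} PASP, in which only the optimal
answer sets of a world are tested. They study propositional head-cycle-free
programs with stratified aggregates in which every world has an answer set. Their
main theorem states that brave and cautious MPE are both $\stp$-complete for this
class. They also prove that inference is $\PPNP$-complete.

The proof of the MPE theorem in \citet{AMRR26} has four parts. Brave hardness is
a reduction from propositional abduction, with fifteen rule schemata. Cautious
hardness is imported from \citet{MC20}. The two upper bounds are translations
into ASP with Quantifiers, or ASP(Q), followed by an appeal to a complexity
theorem for ASP(Q) with weak constraints \citep{MRT24}. The translations store
log-probabilities as integers, and so they come with the assumption that
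logarithms can be efficiently computed and rounded while keeping distinct
probabilities apart.

We replace these four parts with two short lemmas, each of which covers the brave
and the cautious case together.
\begin{itemize}
\item \emph{Hardness (Lemma~\ref{lem:reduction}).} Write the terms of a DNF
formula as rules for the evidence, and penalize the evidence. It then survives in
an optimal answer set exactly when no answer set avoids it.
\item \emph{Membership (Lemma~\ref{lem:witness}).} Sort the answer sets of a
world by cost, break ties by the truth value of the evidence, and break the
remaining ties lexicographically. The world passes the test exactly when the
first answer set satisfies the evidence.
\end{itemize}
The first answer set is unique, so it can be counted as well as guessed. For this
reason the same two lemmas also settle inference. Apart from the standard
complete problems on Boolean formulas, we only use the classical polynomial test
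for being an answer set, and we include its proof. The completeness theorems are
those of Azzolini et al. Our contribution is the proof, which also removes the
rounding assumption.

Section~\ref{sec:background} collects the preliminaries and
Section~\ref{sec:opt} recalls optimal PASP. The proofs are in
Section~\ref{sec:complexity}. Section~\ref{sec:related} traces the ideas we use
to earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Answer Set Programming}

All programs are propositional. An \emph{interpretation} is a subset of the atoms
that occur in the input. A \emph{rule} has the form
\[
h_1;\ldots;h_m \impl l_1,\ldots,l_n \qquad (m,n\geq 0),
\]
where the \emph{head} is a disjunction of atoms and the \emph{body} is a
conjunction of literals. A literal is an atom or an aggregate, possibly preceded
by $\mathit{not}$. An \emph{aggregate} compares a $\#\mathit{count}$ or a
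$\#\mathit{sum}$ over an explicitly listed ground set with a bound. Its truth
value depends only on the atoms occurring in it, and can be computed in
polynomial time.

The \emph{reduct} of a set of rules with respect to $M$ keeps the rules whose
body is true in $M$. A model $M$ of the rules is an \emph{answer set} if no
proper subset of $M$ is a model of this reduct \citep{FPL11}. We write $\AS(\T)$
for the set of answer sets of $\T$.

The \emph{dependency graph} has an edge from each atom occurring in the body of a
rule to each atom in its head. An edge is \emph{positive} if it comes from an
unnegated atom outside aggregates, and it is an \emph{aggregate edge} if it comes
from an atom inside an aggregate. A program has \emph{stratified aggregates} if
no cycle uses an aggregate edge. It is \emph{head-cycle-free} (HCF) if no two
distinct atoms of one head reach each other along positive edges. The following
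fact is classical \citep[see][]{BD94,FPLDI08}; a proof is in
Appendix~\ref{app:check}.

\begin{proposition}
\label{prop:check}
Given an HCF program $\T$ with stratified aggregates and an interpretation $M$,
one can decide in polynomial time whether $M\in\AS(\T)$.
\end{proposition}

A \emph{weak constraint} $\weak l_1,\ldots,l_n\ [w@l,t]$ has an integer weight
$w$, an integer level $l$, and a possibly empty list of terms $t$. Given a set of
weak constraints, an interpretation $M$ incurs the triples $(w,l,t)$ of those
whose body it satisfies. Its cost at level $l$ is the sum of the weights of the
distinct triples incurred at that level. Let $\cost(M)$ be the vector of these
costs, for the levels that occur in the program, highest level first. An answer
set is \emph{optimal} if its cost vector is lexicographically least among those
of all answer sets.

\subsection{Complexity Classes}

Integers are written in binary, rationals are pairs of integers, and reductions
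are polynomial-time many-one reductions. A problem is in $\stp$ if it has the
form $\exists u\,\forall v\,R$, with $u,v$ of polynomial length and $R$ decidable
in polynomial time. It is in $\PPNP$ if some polynomial-time nondeterministic
machine with an $\NP$ oracle accepts on more than half of its paths exactly on
the positive instances.

We identify a truth assignment with its set of true variables. For a DNF formula
$\psi$ over disjoint sets of variables $X$ and $Y$, let
\[
S_\psi=\{\sigma\subseteq X \mid \sigma\cup\tau\models\psi
\text{ for every } \tau\subseteq Y\}.
\]
We use the canonical complete problems of the two classes.
\begin{itemize}
\item Deciding whether $S_\psi\neq\emptyset$ is $\stp$-complete
\citep{Sto76,Wra76}.
\item Deciding whether $|S_\psi|>K$, for a given integer
$0\leq K\leq 2^{|X|}$, is $\PPNP$-complete \citep{Wag86}. This is the problem
$\#_1\mathsf{DNF}(>)$ in \citet{CM17}.
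\end{itemize}

\section{Optimal Probabilistic ASP}
\label{sec:opt}

We work in the setting of \citet{AMRR26}.

\begin{definition}
\label{def:opt}
An \emph{optimal PASP} is a triple $(\T,\F,\W)$. Here $\T$ is an HCF set of rules
with stratified aggregates and $\W$ is a set of weak constraints. The set
$\F=\{p_1::a_1,\ldots,p_n::a_n\}$ of \emph{probabilistic facts} assigns rationals
$p_i\in[0,1]$ to distinct atoms $a_i$ that occur in no head. A \emph{selection}
is a set $\sigma\subseteq\{a_1,\ldots,a_n\}$. Its \emph{world} $w_\sigma$
consists of $\T$, $\W$, and the atoms of $\sigma$ as facts. Its probability is
\[
\prob(\sigma)=\prod_{a_i\in\sigma}p_i\prod_{a_i\notin\sigma}(1-p_i).
\]
The program must be \emph{coherent}, that is, every world must have an answer
set. It is \emph{plain} if $\W=\emptyset$.
\end{definition}

Coherence is a promise on the input, and our algorithms do not test it.

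Fix a literal $e$, the \emph{evidence} or \emph{query}. A selection $\sigma$ is
\emph{bravely good} if some optimal answer set of $w_\sigma$ satisfies $e$. It is
\emph{cautiously good} if all of them do. We call brave and cautious the two
\emph{modes}, and we write just \emph{good} once a mode is fixed.

The upper probability $\overline{\prob}^*(e)$ is the sum of $\prob(\sigma)$ over
the bravely good selections, and the lower probability $\underline{\prob}^*(e)$
is the sum over the cautiously good ones. Likewise, $\overline{\mathrm{MPE}}^*(e)$
and $\underline{\mathrm{MPE}}^*(e)$ are most probable among the bravely and the
cautiously good selections, respectively.

\begin{example}
\label{ex:running}
Take the probabilistic fact $0.4::a$, the rule $u;v$, the weak constraint
$\weak a,v\ [1@1]$, and the evidence $u$. The world $w_\emptyset$ has the optimal
answer sets $\{u\}$ and $\{v\}$, while $w_{\{a\}}$ has only $\{a,u\}$. So
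$\emptyset$ is good only bravely, and $\{a\}$ is good in both modes. The brave
MPE has probability $0.6$ and the cautious MPE has probability $0.4$.
\end{example}

\section{Computational Complexity Study}
\label{sec:complexity}

Each of the following problems takes an optimal PASP, a literal $e$, and a
rational $\gamma\in[0,1]$. Each has a brave and a cautious version.

\begin{definition}[Inference]
Decide whether the total probability of the good selections is greater than
$\gamma$.
\end{definition}

\begin{definition}[MPE]
Decide whether some good selection has probability at least $\gamma$.
\end{definition}

The latter is the question $\prob(\overline{\mathrm{MPE}}^*(e))\geq\gamma$, or
$\prob(\underline{\mathrm{MPE}}^*(e))\geq\gamma$, with a negative answer when no
selection is good. Table~\ref{tab:results} lists what we prove.

\begin{table}[ht]
\centering
\caption{Completeness results for the programs of Definition~\ref{def:opt}.}
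\label{tab:results}
\begin{tabular}{lccc}
\toprule
& Brave MPE & Cautious MPE & Inference (either mode)\\
\midrule
Optimal (Theorems~\ref{th:mpe} and~\ref{th:inference}) & $\stp$ & $\stp$ & $\PPNP$\\
Plain (Corollary~\ref{cor:plain}) & $\NP$ & $\stp$ & $\PPNP$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Computational Complexity of MPE}
\label{sec:mpe}

We begin with the reduction. Given a DNF formula $\psi$ over $X$ and $Y$, take
fresh atoms $e$ and $y'$ for $y\in Y$, and let $\Pi_\psi$ be the program
\[
\begin{array}{l@{\qquad}l}
\tfrac12::x. & \text{for each } x\in X,\\[2pt]
y;y'. & \text{for each } y\in Y,\\[2pt]
e\impl t. & \text{for each term $t$ of $\psi$, with $\neg$ written as }
\mathit{not},\\[2pt]
\weak e.\ [1@1]
\end{array}
\]
It has no aggregates, and its dependency graph is acyclic, so it is HCF.

\begin{lemma}[Reduction]
\label{lem:reduction}
The program $\Pi_\psi$ is coherent. In both modes, its set of good selections for
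the evidence $e$ is $S_\psi$.
\end{lemma}

\begin{proof}
Fix $\sigma\subseteq X$. For $\tau\subseteq Y$, let $M_\tau$ consist of
$\sigma\cup\tau$, the atoms $y'$ with $y\notin\tau$, and also $e$ if
$\sigma\cup\tau\models\psi$. These are the answer sets of $w_\sigma$. Indeed,
$M_\tau$ is a model, and a subset that satisfies its reduct must keep $\sigma$,
the chosen atom of each disjunction, and then $e$ if it is present. Conversely,
an answer set $M$ contains no atom of $X\setminus\sigma$, no $y'$ together with
$y$, and no $e$ without a true term, since deleting such an atom would leave a
model of the reduct. Being a model, $M$ therefore equals $M_{M\cap Y}$.

If $\sigma\in S_\psi$, every answer set contains $e$, so $\sigma$ is good in both
modes. Otherwise some answer set omits $e$ and has cost $0$. The answer sets that
contain $e$ have cost $1$ and are not optimal, so $\sigma$ is good in neither
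mode.
\end{proof}

We turn to membership. Fix an optimal PASP, a literal $e$, and a mode. For an
interpretation $M$, let $\bits(M)$ be its characteristic vector, and set
\[
\tie(M)=
\begin{cases}
0 & \text{if the mode is brave and } M\models e,\\
0 & \text{if the mode is cautious and } M\not\models e,\\
1 & \text{otherwise,}
\end{cases}
\qquad
\key(M)=\bigl(\cost(M),\tie(M),\bits(M)\bigr).
\]
Keys are computable in polynomial time, and we compare them lexicographically.
Call $M$ a \emph{witness} for a selection $\sigma$ if
\begin{equation}
\label{eq:witness}
M\in\AS(w_\sigma),\qquad M\models e,\qquad
\forall N\ \bigl(N\in\AS(w_\sigma)\Rightarrow\key(M)\leq\key(N)\bigr).
\end{equation}
By Proposition~\ref{prop:check}, this condition is a single universal quantifier
over a polynomial-time test.

\begin{lemma}[Witness]
\label{lem:witness}
A good selection has exactly one witness. Any other selection has none.
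\end{lemma}

\begin{proof}
The world $w_\sigma$ has an answer set and distinct interpretations have distinct
keys. So there is a unique answer set $M$ of least key, and it is the only
possible witness. It is optimal, and it minimizes $\tie$ among the optimal answer
sets. In the brave mode, $M$ therefore satisfies $e$ iff some optimal answer set
does. In the cautious mode, $M$ falsifies $e$ iff some optimal answer set does.
In both modes, $M\models e$ iff $\sigma$ is good.
\end{proof}

In Example~\ref{ex:running}, the answer set of $w_\emptyset$ with the least key
is $\{u\}$ in the brave mode and $\{v\}$ in the cautious mode. The main theorem
now follows.

\begin{theorem}[Complexity of brave and cautious optimal MPE]
\label{th:mpe}
For optimal PASPs as in Definition~\ref{def:opt}, brave MPE and cautious MPE are
both $\stp$-complete. Hardness holds already with one weak constraint, no
aggregates, and all probabilities equal to $1/2$.
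\end{theorem}

\begin{proof}
(Hardness) Every selection of $\Pi_\psi$ has probability $2^{-|X|}$. By
Lemma~\ref{lem:reduction}, in either mode the instance $(\Pi_\psi,e,2^{-|X|})$ is
positive iff $S_\psi\neq\emptyset$.

(Membership) By Lemma~\ref{lem:witness}, an instance is positive iff there are
$\sigma$ and $M$ such that $\prob(\sigma)\geq\gamma$ and \eqref{eq:witness}
holds. The inequality is checked exactly in polynomial time by multiplying out
numerators and denominators, since the bit length of a product is at most the sum
of the bit lengths of its factors. The whole condition thus has the form
$\exists(\sigma,M)\,\forall N\,R$ with $R$ decidable in polynomial time.
\end{proof}

\subsection{Computational Complexity of Inference}
\label{sec:inference}

For inference we count the witnesses instead of guessing one.

\begin{theorem}[Complexity of brave and cautious optimal inference]
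\label{th:inference}
For optimal PASPs as in Definition~\ref{def:opt}, brave inference and cautious
inference are both $\PPNP$-complete.
\end{theorem}

\begin{proof}
(Hardness) By Lemma~\ref{lem:reduction}, in either mode the good selections of
$\Pi_\psi$ have total probability $|S_\psi|/2^{|X|}$. This exceeds
$\gamma=K/2^{|X|}$ iff $|S_\psi|>K$.

(Membership) Let $D$ be the product of the denominators of $p_1,\ldots,p_n$, so
that each $D\cdot\prob(\sigma)$ is an integer between $0$ and $D$. Let $C$ be the
number of triples $(\sigma,M,j)$ in which $M$ is a witness for $\sigma$ and $j$
is an integer with $0\leq j<D\cdot\prob(\sigma)$. By Lemma~\ref{lem:witness},
$C/D$ is the total probability of the good selections. So we must decide whether
$C>K$, where $K=\lfloor\gamma D\rfloor$.

Encode triples as bit strings of a fixed polynomial length $k$, with $2^k\geq D$.
A machine guesses a bit $b$ and a string $z\in\{0,1\}^k$. If $b=0$, it accepts
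iff $z$ encodes one of the $C$ triples, which by \eqref{eq:witness} takes one
query to an $\NP$ oracle. If $b=1$, it accepts iff $z\geq K$ as a binary number.
It accepts on $C+2^k-K$ of its $2^{k+1}$ paths, and this is more than half iff
$C>K$.
\end{proof}

Deleting the weak constraint from $\Pi_\psi$ recovers the known results for plain
programs \citep{MC20,AMRR26}.

\begin{corollary}
\label{cor:plain}
For plain programs as in Definition~\ref{def:opt}, brave MPE is $\NP$-complete,
cautious MPE is $\stp$-complete, and inference is $\PPNP$-complete in both modes.
\end{corollary}

\begin{proof}
Every answer set is now optimal. For brave MPE it therefore suffices to guess
$\sigma$ and an answer set satisfying $e$, which gives membership in $\NP$. The
other upper bounds are special cases of Theorems~\ref{th:mpe}
and~\ref{th:inference}.

Without its weak constraint, $\Pi_\psi$ has the same answer sets as before. The
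cautiously good selections for $e$ still form $S_\psi$, so both cautious lower
bounds carry over. The bravely good selections for $\naf e$ are those outside
$S_\psi$. One of them exists iff the CNF formula $\neg\psi$ is satisfiable, which
gives $\NP$-hardness of brave MPE. There are more than $2^{|X|}-K-1$ of them iff
$|S_\psi|\leq K$. Since $\PPNP$ is closed under complement, brave inference is
$\PPNP$-hard.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Probabilistic programs.}
The framework and the completeness statements are due to \citet{AMRR25,AMRR26},
who build on the analysis of plain programs by \citet{CM17} and \citet{MC20}.
From that line of work we take two devices: representing the outer variables of a
formula by facts of probability $1/2$, and clearing denominators to turn a
probability into a count. Lemma~\ref{lem:reduction} applies an observation of
\citet{AMRR26}, namely that penalizing a literal makes its upper probability drop
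to the lower one. Their abduction encoding uses such a penalty as well. Applying
it directly to a DNF formula removes the second copy of the theory and the
clause-checking rules, and it gives the cautious case at no extra cost.

\paragraph{Weak constraints and quantifiers.}
\citet{MRT24} and \citet{CMR26} prove second-level completeness results for
ASP(Q) with weak constraints. They also use a penalty to simulate a quantifier,
and they express optimality by comparing an answer set with the answer sets of a
cloned program. The quantifier over $N$ in \eqref{eq:witness} is that comparison,
made directly on cost vectors. The bit $\tie$ plays the part of the extra
lowest-level weak constraint that \citet{AMRR26} use for cautious MPE. Singling
out a lexicographically extreme solution is a familiar technique
\citep[see, e.g.,][]{Kre88}, and so is the padding that moves a counting
threshold to one half.

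The upper bounds can also be reached by choosing a selection and invoking the
$\dtp$ bound of \citet{BLR00} for reasoning with weak constraints, as
\citet{AMRR26} do for inference. That bound rests on combining the levels into
one cost and finding the optimum by a binary search with an $\NP$ oracle.
Lemma~\ref{lem:witness} needs neither step, because it only compares two
interpretations.

\section{Conclusion}
\label{sec:conclusion}

For coherent propositional HCF programs with stratified aggregates, one reduction
and one ordering of answer sets determine the complexity of MPE and inference in
optimal PASP, in both modes and with exact rational probabilities. The upper
bounds use only that answer sets can be recognized, and costs compared, in
polynomial time. They therefore also hold for any other total preorder on
interpretations that can be decided in polynomial time. Preferences that leave
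some answer sets incomparable, such as subset minimality, fall outside this
argument and are a natural next case to study.

\appendix
\section{Proof of Proposition~\ref{prop:check}}
\label{app:check}

This is the classical argument, included so that the paper is self-contained.
Reject $M$ if it is not a model. Otherwise, say that a rule \emph{supports} $a$
if its body is true in $M$ and $a$ is its only head atom in $M$. Starting from
the empty set, repeatedly derive an atom that is supported by a rule whose
positive body atoms (outside aggregates) have all been derived. This yields a set
$E\subseteq M$ in polynomial time. We claim that $M$ is an answer set iff $E=M$.

Consider the graph of positive edges and aggregate edges. Since aggregates are
stratified, all edges inside a strongly connected component are positive and none
is an aggregate edge. For a nonempty set $U$ of atoms, let $C_U$ be the first
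component that meets $U$ in a topological order. No atom of $U\setminus C_U$ has
an edge into $C_U$.

Suppose that $U=M\setminus E$ is nonempty, and let $I=M\setminus(U\cap C_U)$.
Take a rule of the reduct whose head is false in $I$. Its head atoms in $M$ all
lie in $U\cap C_U$. As $M$ is a model and the program is HCF, there is exactly
one, say $a$. The rule supports $a$ and $a\notin E$, so some positive body atom
$b$ lies in $U$. It has an edge to $a$, hence $b\in C_U$ and $b\notin I$. So the
body is false in $I$. Thus $I\subsetneq M$ is a model of the reduct, and $M$ is
not an answer set.

Suppose instead that $E=M$. Let $I\subsetneq M$ and $U=M\setminus I$. Let $a$ be
the first atom of $U\cap C_U$ to be derived, and let $r$ be the rule that derived
it. The positive body atoms of $r$ were derived earlier and have edges to $a$, so
they lie outside $U$ and are true in $I$. The atoms in the aggregates of $r$ lie
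outside $C_U$ and have edges to $a$, so they too lie outside $U$, and the
aggregates have the same value in $I$ as in $M$. The negated atoms of $r$ are
false in $M$, hence in $I$. So the body of $r$ is true in $I$, while its head is
false because $a\notin I$. No proper subset of $M$ satisfies the reduct, and $M$
is an answer set. \qed

\end{document}
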